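# The Class of Optimal Decision Rules for the Triangular E Model with Uniform Random Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which functions can be optimal decision rules in the triangular E model of chance-constrained programming. The question is answered for problems with independent uniform random variables, affine constraints, a bounded optimal policy, and any finite number of periods. Up to null sets, a function with values in $[0,1]$ is the uniquely optimal rule for some period of such a problem if and only if it can be built from its variables and real constants by finitely many linear combinations, sign tests, and integrations.

One probability level below 1 suffices to produce any semialgebraic rule with values in $[0,1]$. An example with rational data, using only the levels $1/2$ and $1$, has a uniquely optimal rule that is infinitely differentiable and nowhere analytic.

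## 1. INTRODUCTION

In their study of the triangular E model, Charnes and Kirby [1] added two features to an earlier model. Each constraint could contain a function $\omega_i$ of past observations, and each decision had to be nonnegative only with a prescribed probability $\beta_j$. They concluded that optimal rules are piecewise linear in the $\omega_i$ and in certain values of the inverse frequency functions. For independent random variables and affine $\omega_i$, each rule would then be affine on each of countably many rectangles.

Piecewise linearity is known to fail in multistage problems. Walkup and Wets [2] gave a three-stage recourse problem whose optimal second-stage rule is not piecewise linear, and recast it as a chance-constrained problem. Eisner, Kaplan, and Soden [3] examined how early decisions affect later chance constraints. Garstka and Wets [4] surveyed the positive and negative results. These works do not identify the class that should replace the piecewise linear functions.

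That class is found here for independent uniform random variables and affine $\omega_i$. It consists of the functions that can be written with linear combinations, sign tests, and integrals. Section 3 shows that, once a bound is placed on the decisions, every feasible problem has an optimal policy of this form. Section 4 shows that every such function, scaled to $[0,1]$, is a rule in the only optimal policy of some problem. Hence no stronger necessary condition on the form of an individual rule holds for all these problems. The number of periods in the construction depends on the function.

Two refinements follow. Section 5 produces any semialgebraic rule with values in $[0,1]$ from a problem in which just one constraint, of the form $P(X_j\ge0)\ge\beta$, may fail with positive probability. Section 6 shows that even piecewise analyticity can fail, with all data rational. The author knows of no earlier version of these results on decision rules.

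The closest results of the converse type are deterministic. Hempel, Goulart, and Lygeros [5] obtain every continuous piecewise affine function from a parametric linear program. Baes, Diehl, and Necoara [6] obtain continuous feedback laws from parametric convex programs, whose objective function is chosen to fit the law. In the present problem the distribution is fixed, and only finitely many numbers may be chosen.

Several ideas are borrowed. Lexicographic treatment of extreme points goes back to Olech [7]. Removal of randomization in nonatomic control problems with several criteria is treated by Feinberg and Piunovskiy [8]; here it must be done within a prescribed class of formulas. Forcing an identity almost everywhere by making a mean square vanish is familiar from the theory of graph limits [9]. Appendix B uses differential operators of infinite order, as in classical work on Dirichlet series [10].

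## 2. STATEMENT OF THE PROBLEM

The model of [1] is:

maximize
$$\sum_{j=1}^n c_jE(X_j)$$
subject to
$$
\begin{aligned}
&P\Big(\sum_{j=1}^i a_{ij}X_j+d_ib_i+\omega_i(b_1,\dots,b_{i-1})\le0\Big)\ge\alpha_i,&& i=1,\dots,n,\\
&P(X_j\ge0)\ge\beta_j,&& j=1,\dots,n.
\end{aligned}\tag{1}
$$

The following conventions apply to Problem 1.

(a) The $a_{ij},c_j,d_i$ are real constants of either sign, with $a_{ii}\ne0$ and $d_i\ne0$. The *levels* $\alpha_i,\beta_j$ lie in $[0,1]$.

(b) The random vector $b$ has a frequency function $f_n$ on $(0,1)^n$. The probabilities in Problem 1 are unconditional.

(c) The *rule* $X_j$ is an integrable Borel function of $b_1,\dots,b_{j-1}$. The vector $X=(X_1,\dots,X_n)$ is a *policy*. Policies that agree almost surely are identified.

Problem 1 is called *standard* if the $b_i$ are independent and uniform on $(0,1)$ and the $\omega_i$ are affine.

An *expression* is formed from real variables and real constants by finitely many applications of these operations:

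(i) taking a linear combination with real coefficients;

(ii) applying the sign test $[g>0]$, which is 1 where $g>0$ and 0 elsewhere;

(iii) taking the integral $\int_0^1 g\,dt$ with respect to one variable.

By induction, an expression defines a Borel function on a whole Euclidean space, and this function is the sum of an affine function and a bounded one. A function on a set $D$ belongs to the class $\mathcal Q$ if it is the restriction to $D$ of such a function. Vector functions are treated componentwise. Expressions may be substituted for variables after the integration variables have been renamed, so $\mathcal Q$ is closed under composition.

**Lemma 1.** Let $f,g\in\mathcal Q$ be bounded on $D$, and let $h\in\mathcal Q$ be bounded on $D\times(0,1)$. Then $\mathcal Q$ contains $fg$, $\max(f,g)$, $\operatorname{ess\,sup}_t h(x,t)$, and $\operatorname{ess\,inf}_t h(x,t)$. It contains $f/g$ if $g>0$ and the quotient is bounded. It contains $\lim_{t\downarrow0}h(x,t)$ if the limit exists throughout $D$.

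*Proof.* After adding constants and rescaling, the functions may be assumed to take values in $[0,1]$. For the quotient, replace $f$ by $(f+Cg)/(2C)$, with $C$ large, to obtain $0\le f/g\le1$. Then
$$fg=\int_0^1\!\!\int_0^1\Big[[f-s>0]+[g-t>0]-\tfrac32>0\Big]\,ds\,dt,
\qquad \frac fg=\int_0^1[f-sg>0]\,ds, \tag{2}$$
$$\max(f,g)=g+\int_0^1[f-g-s>0]\,ds,$$
$$\operatorname*{ess\,sup}_t h=\int_0^1\Big[\int_0^1[h-s>0]\,dt>0\Big]\,ds.$$
The essential infimum follows by changing signs. The limit equals $\operatorname{ess\,inf}_s\operatorname{ess\,sup}_t h(x,st)$. ∎

In particular, a bounded member of $\mathcal Q$ that is continuous in one variable may be maximized over a compact interval of that variable without leaving $\mathcal Q$.

## 3. SOLUTION OF THE n-PERIOD PROBLEM

In this section the problem need not be standard. Assume only that $f_n$ and the $\omega_i$ belong to $\mathcal Q$. Fix $M>0$ and consider policies with $|X_j|\le M$ for all $j$.

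Write the $2n$ events in Problem 1 as $\ell_k(X,b)\ge0$, $k=1,\dots,2n$. Choose $C$ so that $c\cdot x+C\ge0$ on $[-M,M]^n$, and put
$$R_0(x,b)=f_n(b)(c\cdot x+C),\qquad R_k(x,b)=f_n(b)\,\mathbf 1\{\ell_k(x,b)\ge0\}.$$
The vector $R$ lies in a cube $[0,B]^N$, where $N=2n+1$. Let
$$r(X)=\int R(X(b),b)\,db.$$
The problem is to maximize $r_0(X)$ subject to lower bounds on the other components of $r(X)$.

For $0<\varepsilon<1$ put $R_0^\varepsilon=R_0$ and
$$R_k^\varepsilon=f_n\int_0^1[\ell_k+\varepsilon s>0]\,ds,\qquad k\ge1.$$
These functions are continuous in $(x,\varepsilon)$ and decrease to $R_k$ as $\varepsilon\downarrow0$. Write $h_j=(x_1,b_1,\dots,x_j,b_j)$. For $\lambda\in\mathbb R^N$ define, backward in $j$,
$$
V_n^\varepsilon(h_n,\lambda)=\sum_k\lambda_k^+R_k^\varepsilon,\qquad
W_j^\varepsilon(h_{j-1},x_j,\lambda)=\int_0^1V_j^\varepsilon\,db_j,\qquad
V_{j-1}^\varepsilon=\max_{|x_j|\le M}W_j^\varepsilon. \tag{3}
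$$
For fixed $b$, all these functions are continuous in $(x,\lambda,\varepsilon)$. By Lemma 1 they belong to $\mathcal Q$ jointly in all arguments. Here and below, membership in $\mathcal Q$ refers to a bounded range of $\lambda$.

Let $V_j,W_j$ be their decreasing limits as $\varepsilon\downarrow0$. These belong to $\mathcal Q$ and are upper semicontinuous in $x$. They satisfy Eq 3 with $R$ in place of $R^\varepsilon$. For the integral this follows from bounded convergence. For the maximum it follows by intersecting nested compact superlevel sets.

As a function of $\lambda$, $V_n$ is the support function of the box
$$L_n(h_n)=\{p:0\le p\le R\}.$$
Integration and maximization preserve sublinearity and the bound $B\sum_k\lambda_k^+$. Thus $V_j$ and $W_j$ are the support functions of nonempty compact convex subsets $L_j(h_j)$ and $K_j(h_{j-1},x_j)$ of $[0,B]^N$.

By upper semicontinuity, the set $\{(x_j,p):p\in K_j(h_{j-1},x_j)\}$ is compact. Consequently
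$$L_{j-1}(h_{j-1})=\operatorname{conv}\bigcup_{|x_j|\le M}K_j(h_{j-1},x_j), \tag{4}$$
and no closure is needed. Successive integration also gives $\lambda\cdot r(X)\le W_1(X_1,\lambda)$ for every policy and every $\lambda$. Hence
$$r(X)\in K_1(X_1). \tag{5}$$

Given an ordered orthonormal basis $e_1,\dots,e_N$ and a nonempty compact convex set $K$, maximize $e_1\cdot p$ over $K$, then maximize $e_2\cdot p$ over the maximizers, and continue. The single remaining point, denoted $\operatorname{lex}K$, is an extreme point of $K$. Every extreme point arises from some basis: take a supporting hyperplane at the point and use induction on the dimension within that hyperplane.

**Lemma 2.** Fix the basis. If a family of nonempty compact convex sets $K(h)\subset[0,B]^N$ has support function $\sigma(h,\lambda)\in\mathcal Q$, then $\operatorname{lex}K(h)\in\mathcal Q$. Moreover,
$$\operatorname{lex}K_j=\int_0^1\operatorname{lex}L_j\,db_j. \tag{6}$$

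*Proof.* The face on which $e_1\cdot p$ is greatest has support function
$$\lim_{\delta\downarrow0}\frac{\sigma(h,e_1+\delta\lambda)-\sigma(h,e_1)}{\delta}$$
[11, Theorem 1.7.2]. The quotient is bounded in absolute value by $B\sum_k|\lambda_k|$. Passing to this face therefore preserves membership in $\mathcal Q$, by Lemma 1. It commutes with integration of support functions, by bounded convergence. After $N$ such steps the support function is $\lambda\cdot\operatorname{lex}K(h)$, and both assertions follow. ∎

**Lemma 3.** If $p$ is an extreme point of $K_1(x_1)$, there is a policy $X\in\mathcal Q$, bounded by $M$, with $X_1=x_1$ and $r(X)\ge p$.

*Proof.* Choose the basis so that $p=\operatorname{lex}K_1(x_1)$. For $j\ge2$ write $h=h_{j-1}$ and $q(h)=\operatorname{lex}L_{j-1}(h)$. Since $q(h)$ is extreme, Eq 4 shows that it lies in $K_j(h,x)$ for some $x$. For any such $x$, the inclusion $K_j\subset L_{j-1}$ gives
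$$\operatorname{lex}K_j(h,x)=\operatorname{lex}L_{j-1}(h). \tag{7}$$

To select $x$ within $\mathcal Q$, put
$$g(h,x)=\int_{[-1,1]^N}\int_0^1\big(\lambda\cdot q(h)-W_j^\varepsilon(h,x,\lambda)\big)^+\,d\varepsilon\,d\lambda.$$
This function is nonnegative, belongs to $\mathcal Q$, and is continuous in $x$. Its integrand is continuous in $(\varepsilon,\lambda)$. Thus $g=0$ exactly when $\lambda\cdot q\le W_j^\varepsilon$ for all $\varepsilon$ and $\lambda$, that is, when $q(h)\in K_j(h,x)$. The least zero of $g(h,\cdot)$ is
$$\xi_j(h)=-M+\int_{-M}^M\Big[\min_{0\le t\le1}g\big(h,-M+t(s+M)\big)>0\Big]\,ds,$$
which belongs to $\mathcal Q$.

Set $X_1=x_1$ and $X_j=\xi_j(X_1,b_1,\dots,X_{j-1},b_{j-1})$. Alternate use of Eqs 6 and 7 along this policy gives
$$p=\int\operatorname{lex}L_n\,db\le\int R\,db=r(X).\qquad∎$$

**Theorem 1**

*Let $f_n$ and the $\omega_i$ belong to $\mathcal Q$. Suppose Problem 1 has a feasible policy bounded by $M$. Then the maximum over such policies is attained by a policy all of whose rules belong to $\mathcal Q$.*

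*Proof.* Consider the pairs $(x_1,p)$ such that $p\in K_1(x_1)$ and $p_1,\dots,p_{2n}$ meet the required levels. They form a compact set, which is nonempty by Eq 5. Choose $(x_1^*,p^*)$ in this set with $p_0^*$ greatest. By Eq 5 again, it suffices to find a policy in $\mathcal Q$, bounded by $M$, with $r(X)\ge p^*$.

Write $p^*=\sum_s\theta_sp^s$ as a finite convex combination, with positive weights, of extreme points of $K_1(x_1^*)$. Let $X^s$ be the policies supplied by Lemma 3, and put
$$\rho^s(b_1)=\int R(X^s(b),b)\,db_2\cdots db_n.$$

Stromquist and Woodall [12] proved that, given finitely many nonatomic probability measures on an interval and a number $\theta\in[0,1]$, some finite union of intervals has measure $\theta$ under all of them. Apply this to the nonzero measures $\rho_k^s\,db_1$, after normalization. Apply it again to their restrictions to the unused part of the interval, and continue. The result is a partition of $(0,1)$ into finite unions of intervals $A_s$ with
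$$\int_{A_s}\rho^s\,db_1=\theta_s\,r(X^s).$$

Follow $X^s$ when $b_1\in A_s$. This defines a policy, because all the $X^s$ have the same first decision. It belongs to $\mathcal Q$ and satisfies $r(X)=\sum_s\theta_sr(X^s)\ge p^*$. ∎

The formula for this policy contains finitely many real constants whose existence has been proved but which have not been computed. Theorem 1 describes the form of the rules and is not an algorithm.

## 4. THE CONVERSE PROBLEM

It is convenient to work first with a less rigid model. A *system* is a finite sequence of draws and decisions. The draws are independent and uniform on $(0,1)$. Each decision lies in a prescribed compact interval and may depend on the preceding draws. There are finitely many constraints $P(\ell\ge0)\ge\beta$, with $\ell$ affine in the draws and decisions. Those with $\beta=1$ are called *sure*. The objective is the expectation of an affine function.

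The arguments below remain valid if *idle* draws, which occur in no constraint and not in the objective, are inserted anywhere in the sequence.

**Lemma 4.** After idle draws are inserted, every system is equivalent to a standard problem. Optimal solutions correspond one to one, and optimal policies are bounded. All $\alpha_i$ equal 1. Each constraint of the system supplies one level $\beta_j$, and the other $\beta_j$ equal 1. Rational data remain rational. If the system begins with $m$ draws and a decision in $[0,1]$, these become $b_1,\dots,b_m$ and $X_{m+1}$.

*Proof.* Give each period a row of the form
$$P(X_i-\ell-b_i\le0)\ge1,$$
where $\ell$ is affine in the variables of earlier periods. The variable $b_i$ is independent of $X_i-\ell$ and has essential infimum 0. The row therefore says precisely that $X_i\le\ell$ almost surely.

For a draw, take $\ell=0$ and $\beta_i=1$. Then $X_i=0$, and $b_i$ serves as the draw. For a decision in $[A,A']$, take $\ell=A'-A$ and $\beta_i=1$. The decision is $A+X_i$, and $b_i$ is idle.

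After all these periods, add one period for each constraint $P(\ell\ge0)\ge\beta$, using that $\ell$ and $\beta_i=\beta$. An admissible $X_i$ exists exactly when the constraint holds. Add $E(X_i-\ell)$ to the objective; the terms involving draws contribute only a constant. The unique best choice is then $X_i=\ell$, and the added term is zero. ∎

A joint constraint $P(\ell_1\ge0,\dots,\ell_k\ge0)\ge\beta$ can also be used. Append a final decision $U$, in a sufficiently large interval, with the sure constraints $U\le\ell_i$ and the constraint $P(U\ge0)\ge\beta$. Such a decision is called *auxiliary*. In particular, constraints $P(\ell=0)\ge\beta$ are available.

**Two-valued decisions.** Let $Z\in[0,1]$ be a decision. Append a draw $u$ and a decision $S\in[0,1]$, and require
$$2u-1\le S\le2u,\qquad P(S=0)\ge\tfrac12,\qquad P(S=1)\ge\tfrac12,\qquad P(S=Z)\ge\tfrac12. \tag{8}$$
The value $S=0$ is possible only when $u\le1/2$, and $S=1$ only when $u\ge1/2$. The first three conditions therefore hold exactly when $S=[u-\frac12>0]$ almost surely. Then $S$ is independent of $Z$, so
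$$P(S=Z)=\tfrac12P(Z\in\{0,1\}).$$
The last condition thus holds exactly when $Z\in\{0,1\}$ almost surely.

**Sign tests.** Let $G$ be an affine function of earlier variables, and let $C$ be a positive integer bound for $|G|$. Append a decision $Z\in[0,1]$ subject to Eq 8 and to the sure constraints
$$C(Z-1)\le G\le CZ. \tag{9}$$
Then $Z=1$ where $G>0$, and $Z=0$ where $G<0$. Either value is allowed where $G=0$.

**Lemma 5.** Let the free variables of an expression $f$ be identified with distinct draws of a system. One can append draws, decisions, and constraints, involving none of the previous decisions, with the following properties. The new constraints can be satisfied. They determine every new decision almost surely, except the auxiliary ones. Under them, a certain affine function of the variables equals $f$ almost surely.

*Proof.* Use induction on the expression. Variables, constants, and linear combinations are immediate.

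Suppose $f=[g>0]$. Obtain an affine function $G$ equal to $g$ by induction, and append a sign test $Z$. If $P(g=0)=0$, then $Z=f$ almost surely. Otherwise add the constraint
$$P(Z=0)\ge P(g\le0). \tag{10}$$
Its right side is a fixed number, because $g$ is a given function of draws. Since $Z=0$ implies $g\le0$, Eq 10 holds exactly when $Z=f$ almost surely.

Suppose $f(x)=\int_0^1g(x,t)\,dt$. Let $C$ be a positive integer bound for $|g|$ on the unit cube. First append a decision $Y\in[-C,C]$. Then append draws $u,u'$ and use the induction hypothesis twice to obtain
$$G=g(x,u),\qquad G'=g(x,u').$$
Finally append draws $v,v'$ and the sign tests
$$Z=[Y-G-2C(2v-1)>0],\qquad Z'=[Y-G'-2C(2v'-1)>0].$$
Whatever rule is used for $Y$, ties have probability zero. Hence Eqs 8 and 9 determine $Z$ and $Z'$.

Condition on all draws preceding $Y$. Then $Z$ depends only on $(u,v)$, and $Z'$ only on $(u',v')$. They are conditionally independent, and each equals 1 with probability
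$$q=\frac12+\frac{Y-f(x)}{4C}.$$
It follows that
$$P(Z+Z'=1)=E\{2q(1-q)\}=\frac12-\frac{E\{(Y-f(x))^2\}}{8C^2}. \tag{11}$$
Impose $P(Z+Z'=1)\ge1/2$. By Eq 11 this holds exactly when $Y=f(x)$ almost surely. ∎

**Theorem 2**

*For a Borel function $f:(0,1)^m\to[0,1]$ the following are equivalent.*

*(i) $f$ agrees almost everywhere with a member of $\mathcal Q$.*

*(ii) Some standard problem has a bounded optimal policy, and $X_{m+1}=f(b_1,\dots,b_m)$ almost surely in every optimal policy.*

*(iii) Some standard problem with all $\alpha_i=1$ has exactly one optimal policy, this policy is bounded, and its rule $X_{m+1}$ is $f(b_1,\dots,b_m)$.*

*Proof.* Plainly (iii) implies (ii). If (ii) holds, apply Theorem 1 with $M$ a bound for an optimal policy. This gives an optimal policy in $\mathcal Q$, and (i) follows.

Assume (i). Begin a system with draws $b_1,\dots,b_m$ and a decision $X\in[0,1]$. Apply Lemma 5, and require surely that $X$ equal the resulting affine function. The system is feasible, and all decisions other than the auxiliary ones are determined. In particular, $X=f$.

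Take as objective the expected sum of the auxiliary decisions. Each then has a unique best value, namely the minimum of the affine functions that bound it. Lemma 4 gives (iii). ∎

The range $[0,1]$ is only a normalization, since $\mathcal Q$ is invariant under affine changes of scale. One question is not settled here: whether every member of $\mathcal Q$ is continuous outside a closed null set, a property of the kind assumed for optimal rules in [1].

## 5. A SINGLE CHANCE CONSTRAINT

The preceding construction uses many levels below 1. For semialgebraic functions, those whose graphs are finite Boolean combinations of sets defined by polynomial inequalities, one is enough.

**Lemma 6.** Let $0<\beta<1$, and let $p(z)$ be a polynomial in the variables $z$ of a system. One can append variables, sure constraints, and one joint constraint of level $\beta$, and choose an affine objective, with the following property. For every choice of the original decision rules, the new constraints can be met, and the best attainable objective is $E\,p(z)$ plus a fixed constant.

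*Proof.* The variables $z$ range over a box. The affine functions mapping this box into $[0,1]$ have nonempty interior among all affine functions, so their powers span the polynomials. Write
$$p=p_0+\sum_{i=1}^k\gamma_i\ell_i^{\nu_i},$$
where $p_0$ and the $\ell_i$ are affine, $0\le\ell_i\le1$, and $\nu_i\ge2$. By adding zero terms, arrange that $k\ge1$ and $\theta=\beta^{1/k}\ge1/2$.

Append draws $u_i$ and $v_{i1},\dots,v_{i,\nu_i-2}$. Let $A$ be the event
$$(1-\theta)\ell_i(z)\le u_i\le(1-\theta)\ell_i(z)+\theta,\qquad i=1,\dots,k.$$
The decisions move these intervals within $[0,1]$ but do not change their lengths. Hence $P(A\mid z)=\beta$.

Put
$$H_i=\Big(\frac{u_i-\theta}{1-\theta}-\sum_jv_{ij}\Big)^+.$$
For $s\le1$, repeated integration gives
$$E\Big(s-\sum_jv_{ij}\Big)^+=\frac{(s^+)^{\nu_i-1}}{(\nu_i-1)!}.$$
On the $i$th interval, $(u_i-\theta)/(1-\theta)$ runs from a nonpositive number up to $\ell_i$. Therefore
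$$E(H_i\mathbf 1_A\mid z)=\theta^{k-1}(1-\theta)\,\frac{\ell_i^{\nu_i}}{\nu_i!}.$$
Thus some linear combination $H$ of the $H_i$ satisfies $E(H\mathbf 1_A\mid z)=p-p_0$.

Separate the positive and negative coefficients to write $H=H_+-H_-$. Both parts are nonnegative, convex, piecewise affine functions of the new draws alone. Let $C>0$ bound them both. Append a decision $T\in[-2C,0]$ and require
$$T\le-H_+\ \text{ surely},\qquad P(A\text{ and }T\le-H_--C)\ge\beta. \tag{12}$$
By convexity, each inequality on $T$ is a finite conjunction of affine inequalities.

Since $P(A)=\beta$, the second requirement says that $T\le-H_--C$ almost surely on $A$. The largest admissible decision is therefore
$$T=-H_++\mathbf 1_A(H-C).$$
For this decision,
$$E(T+p_0)=E\,p(z)-E(H_+)-\beta C.$$
Take $E(T+p_0)$ as the objective. ∎

**Theorem 3**

*Let $f:(0,1)^m\to[0,1]$ be semialgebraic, and let $0<\beta<1$. There is a standard problem in which one $\beta_j$ equals $\beta$ and every other level equals 1, such that an optimal policy exists and every optimal policy has $X_{m+1}=f(b_1,\dots,b_m)$ almost surely.*

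*Proof.* Let $\Gamma$ be the closure of the graph of $f$. A semialgebraic function is continuous outside a set of lower dimension. Hence for almost every $b$, the only $y$ with $(b,y)\in\Gamma$ is $f(b)$.

The set $\Gamma$ is closed and semialgebraic. By the finiteness theorem [13, Theorem 2.7.2], it can be written as $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ with finitely many polynomials $p_{ij}(b,y)$.

Begin a system with draws $b_1,\dots,b_m$, a decision $y\in[0,1]$, and decisions $w_{ij}\in[0,C]$, where $C$ bounds all the $|p_{ij}|$ on the unit cube. Put
$$p=-\sum_{i,j}(w_{ij}^2-p_{ij}^2)^2-\Big(\prod_i\sum_j(w_{ij}-p_{ij})\Big)^2.$$
Then $p\le0$, with equality exactly when all $w_{ij}=|p_{ij}|$ and $(b,y)\in\Gamma$. The maximum of $E\,p$ is therefore zero, and attaining it requires $y=f(b)$ almost surely. Apply Lemmas 6 and 4. ∎

For example, one constraint $P(X_j\ge0)\ge0.99$ can make the optimal third-period rule the indicator function of a disk.

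## 6. RATIONAL DATA

The problems in Theorem 2 may have arbitrary real coefficients and levels. For a large subclass of $\mathcal Q$ these are unnecessary.

Call an expression *regular* on $(0,1)^m$ if it satisfies two conditions. Its constants and coefficients are rational. For each point of the cube, every subexpression to which a sign test is applied is nonzero for almost all values in $(0,1)$ of the integration variables. A function is regular if it has such an expression.

For a regular expression, each test in Lemma 5 is evaluated at distinct independent draws. Ties have probability zero, so Eq 10 is never needed. All other data in the construction are rational, and all other levels are $1/2$ or $1$. This proves the following.

**Theorem 4**

*If $f:(0,1)^m\to[0,1]$ is regular, the problem in Theorem 2(iii) can be chosen with rational data and all $\beta_j\in\{1/2,1\}$.*

Appendix A shows that this applies, for instance, to $e^{-b_1}$, $\log(1+b_1)$, and $\arctan b_1$. It also applies to a less familiar function. For $3/4<a<1$ and $1<t<2$, let
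$$\Pi_a(y)=\prod_{k=1}^\infty\Big(1+\frac y{k^{2a}}\Big),\qquad
F(a,t)=\int_0^\infty\frac{e^{-ty}}{\Pi_a(y)}\,dy. \tag{13}$$
Clearly $0<F<1$.

**Theorem 5**

*There is a standard problem with rational data, all $\alpha_i=1$, and all $\beta_j\in\{1/2,1\}$, whose unique optimal policy has*
$$X_3=F\Big(\frac{3+b_1}4,\ 1+b_2\Big).$$
*This rule is infinitely differentiable on $(0,1)^2$. On no nonempty open set does it agree almost everywhere with a real analytic function.*

*Proof.* Appendix A shows that the displayed function is regular, so Theorem 4 applies. Appendix B shows that $F$ is infinitely differentiable and analytic at no point. Continuous functions that agree almost everywhere on an open set agree throughout it. ∎

## APPENDIXES

### Appendix A. REGULARITY OF THE EXAMPLE

Rational linear combinations and integrals of regular functions are regular. So are products, by Eq 2, since the tests introduced there have ties only on null sets.

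Let $\mathcal F$ consist of the quotients $g/h$ of regular functions on open unit cubes, with $h>0$. It is closed under addition, multiplication, and division by a member with no zeros. It has three further properties.

(a) A bounded member of $\mathcal F$ is regular. After rational rescaling, this follows from the quotient formula in Eq 2, whose test has at most one tie in $s$.

(b) If $\varphi(x,s)\in\mathcal F$ and $|\varphi(x,s)|\le B(x)$ for some positive $B\in\mathcal F$, then $\int_0^1\varphi\,ds\in\mathcal F$. To see this, apply (a) to $\varphi/B$.

(c) If $\varphi(x,s)\in\mathcal F$ has at most one zero in $s$ for each $x$, then $\int_0^1[\varphi>0]\,ds$ is regular. Here the test is applied to the numerator of $\varphi$.

By (b) and (c), the following belong to $\mathcal F$ whenever $\varphi$ does and lies in the indicated range:
$$
\begin{aligned}
\log\varphi&=\int_0^1\frac{\varphi-1}{1+s(\varphi-1)}\,ds&&(\varphi>0),\\
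\arctan\varphi&=\int_0^1\frac{\varphi}{1+s^2\varphi^2}\,ds,\\
e^{-\varphi}&=\int_0^1[-\log s-\varphi>0]\,ds&&(\varphi>0),\\
\tan\varphi&=\int_0^1[\varphi-\arctan s>0]\,ds&&(0<\varphi<\pi/4).
\end{aligned}
$$
For the first two, use $B=\varphi+1/\varphi$ and $B=1+\varphi^2$, respectively.

Every member of $\mathcal F$ is a difference of positive members. Hence $\mathcal F$ is closed under exponentiation, and under taking powers $\varphi^\chi$ with $\varphi,\chi\in\mathcal F$ and $\varphi>0$. It contains $\pi=4\arctan1$. With $a=(3+b_1)/4$, it contains $\sin\pi a$ and $\cos\pi a$, which are rational functions of $\tan(\pi a/4)$.

It remains to express the infinite product. For $w>0$ put
$$\psi(w)=\frac1\pi\arg(1+we^{i\pi a})=\frac12-\frac1\pi\arctan\frac{1+w\cos\pi a}{w\sin\pi a}.$$
Then $0<\psi(w)\le\min(1,w)$. For $y,z>0$,
$$\log(1+yz^{-a})=\int_0^\infty\frac{\psi(yr^{-a})}{r+z}\,dr.$$
This is Cauchy's formula on the plane cut along the negative axis. Indeed, the left side is holomorphic there, is $O(|z|^{-a})$ at infinity, grows logarithmically at zero, and has imaginary part $\mp\pi\psi(yr^{-a})$ at $-r\pm i0$.

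Summing over $z=k^2$ gives
$$\log\Pi_a(y)=\int_0^\infty\psi(yr^{-a})\kappa(r)\,dr,\qquad
\kappa(r)=\sum_{k\ge1}\frac1{r+k^2}=\frac{\pi\sqrt r\coth(\pi\sqrt r)-1}{2r}.$$
Here
$$\kappa(r)\le\min\Big(\frac{\pi^2}6,\frac{\pi}{2\sqrt r}\Big)\le3(1+r)^{-1/2},\qquad
\psi(yr^{-a})\le2(1+y)(1+r)^{-3/4}.$$

Substitute $r=s^{-4}-1$ and $y=-\log u$. The resulting integrand on $0<s<1$ belongs to $\mathcal F$ and is at most $24(1+y)$. By (b), $\log\Pi_a(-\log u)\in\mathcal F$. Finally,
$$F(a,t)=\int_0^1\frac{u^{t-1}}{\Pi_a(-\log u)}\,du.$$
With $t=1+b_2$, this integrand belongs to $\mathcal F$ and is bounded by 1. It is regular by (a), and so is its integral.

### Appendix B. SMOOTHNESS AND FAILURE OF ANALYTICITY

Every derivative of positive order of $\log(1+e^x)$ is bounded by a constant times $e^x$. Hence, for $\nu\ge1$,
$$|\partial_a^\nu\log\Pi_a(y)|\le C_\nu\,y\sum_k(\log k)^\nu k^{-3/2}.$$
Every derivative in $(a,t)$ of the integrand in Eq 13 is therefore bounded by a polynomial in $y$ times $e^{-y}$. Thus $F$ is infinitely differentiable.

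Suppose $F$ is analytic at $(a_0,t_0)$. It then extends holomorphically to a neighborhood of a polydisk $|a-a_0|\le\rho$, $|t-t_0|\le\rho$, on which $|F|\le B$. Take $\rho$ so small that $3/4<\operatorname{Re}a<1$ and $1<\operatorname{Re}t<2$ there.

Omit the $m$th factor of the product, and write
$$\prod_{k\ne m}(1+yk^{-2a})=\sum_{\nu\ge0}\gamma_{m\nu}(a)y^\nu,\qquad
\Pi_{3/4}(y)=\sum_{\nu\ge0}\gamma_\nu y^\nu.$$
The $\gamma_{m\nu}$ are holomorphic on the disk $|a-a_0|<\rho$ and satisfy $|\gamma_{m\nu}|\le\gamma_\nu$. Define
$$J_m(a)=\sum_{\nu\ge0}\gamma_{m\nu}(a)\,(-\partial_t)^\nu F(a,t_0).$$
By Cauchy's estimates, this series is dominated by
$$B\sum_\nu\gamma_\nu\,\nu!\,\rho^{-\nu}=B\int_0^\infty e^{-s}\,\Pi_{3/4}(s/\rho)\,ds.$$
The integral is finite, because
$$\log\Pi_{3/4}(y)\le\int_0^\infty\log(1+yx^{-3/2})\,dx=Cy^{2/3}.$$
So the $J_m$ are holomorphic on the disk, with a bound independent of $m$.

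For real $a$, put $\mu=m^{2a}$. Monotone convergence gives
$$J_m(a)=\int_0^\infty\frac{e^{-t_0y}}{1+y/\mu}\,dy=\mu e^{t_0\mu}\int_{t_0\mu}^\infty\frac{e^{-s}}s\,ds.$$
For $z>0$, $\int_z^\infty e^{-s}s^{-1}ds=\Phi(z)-\log z$, where $\Phi$ is entire because $\Phi'(z)=(1-e^{-z})/z$. Therefore
$$J_m(a)=\mu e^{t_0\mu}\big(\Phi(t_0\mu)-\log t_0-2a\log m\big).$$
The right side is entire in $a$, so this identity holds throughout the disk.

For large $m$ the point $a_m=a_0+\pi i/\log m$ lies in the disk. The value of $\mu$ is the same at $a_m$ and at $a_0$. Hence
$$|J_m(a_m)-J_m(a_0)|=2\pi\,m^{2a_0}\exp(t_0m^{2a_0}),$$
which tends to infinity. This contradicts the uniform bound. Thus $F$ is analytic at no point.

## REFERENCES

### CITED REFERENCES

1. A. Charnes and M. J. L. Kirby, "Optimal Decision Rules for the Triangular E Model of Chance-Constrained Programming," Research Analysis Corporation, RAC-TP-226, Sep 1966.
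2. D. W. Walkup and R. J.-B. Wets, "A Note on Decision Rules for Stochastic Programs," Boeing Scientific Research Laboratories, D1-82-0727, May 1968.
3. M. J. Eisner, R. S. Kaplan, and J. V. Soden, "Admissible Decision Rules for the E-Model of Chance-Constrained Programming," *Mgt. Sci.* 17 (5): 337–53 (1971).
4. S. J. Garstka and R. J.-B. Wets, "On Decision Rules in Stochastic Programming," *Math. Programming* 7: 117–43 (1974).
5. A. B. Hempel, P. J. Goulart, and J. Lygeros, "Every Continuous Piecewise Affine Function Can Be Obtained by Solving a Parametric Linear Program," *Proc. European Control Conference*, 2013.
6. M. Baes, M. Diehl, and I. Necoara, "Every Continuous Nonlinear Control System Can Be Obtained by Parametric Convex Programming," *IEEE Trans. Automat. Control* 53: 1963–67 (2008).
7. C. Olech, "Extremal Solutions of a Control System," *J. Differential Equations* 2: 74–101 (1966).
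8. E. A. Feinberg and A. B. Piunovskiy, "Nonatomic Total Rewards Markov Decision Processes with Multiple Criteria," *J. Math. Anal. Appl.* 273: 93–111 (2002).
9. L. Lovász and B. Szegedy, "Finitely Forcible Graphons," *J. Combin. Theory Ser. B* 101: 269–301 (2011).
10. J. F. Ritt, "On a General Class of Linear Homogeneous Differential Equations of Infinite Order with Constant Coefficients," *Trans. Amer. Math. Soc.* 18: 27–49 (1917).
11. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2d ed, Cambridge University Press, Cambridge, 2014.
12. W. Stromquist and D. R. Woodall, "Sets on Which Several Measures Agree," *J. Math. Anal. Appl.* 108: 241–48 (1985).
13. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
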